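\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent{\sc Proof.} }
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\sc Clustering consistency of penalization pursuit\\ at the sharp $F$-test threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalization pursuit clusters curves by fusing their basis coefficients. Its consistency theorem, due to Jadhav et al.\ (2018), concerns a fixed number of curves observed at a diverging number of time points. In this study, we determine when the clusters can be recovered for any number $N$ of curves, any number $K$ of basis functions, and any number $T>K$ of time points. The number and sizes of clusters are unknown and unrestricted, and each curve has its own unknown variance. Separation is measured relative to the sum of the two curves' noise levels. Let $D(p)$ be the noncentrality at which the level-$p$ $F$ test with $(K,T-K)$ degrees of freedom has power $1-p$. With screened weights and squared separation $(1+\varepsilon)D(p)$, penalization pursuit returns the true clusters and the oracle estimate except with probability $C_\varepsilon Np$. Below $D(p)$, every method has worst-case failure probability at least $1-(1-p/2)^{\lfloor N/2\rfloor}$. As a result, $D(1/N)$ is the minimax threshold, with its exact constant, whenever $N$ and $T-K$ diverge, at any relative speed. For bounded $T-K$, the threshold has order $KN^{2/(T-K)}\log N$.
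\end{abstract}

\section{Introduction}

In many biomedical studies, a large number of short curves are observed, and it is of interest to find which of them share a trend. Jadhav et al.\ (2018) consider the prevalence curves of 405 diseases over 14 years. Building on grouping pursuit (Shen \& Huang, 2010), they expand each curve in a basis and penalize the weighted pairwise differences of the coefficients. Their model gives each curve its own variance, and their analysis finds 62 clusters, 27 of which contain a single disease. They show that, as the number of time points grows, the coefficients are consistently estimated and two curves from the same cluster are fused with probability tending to one. The number of curves is held fixed, and the conditions are imposed on the weights.

Exact cluster recovery has since been studied extensively. Sun et al.\ (2021) give deterministic sufficient conditions for fusion with general weights. For Gaussian mixtures, thresholds with exact constants are obtained by Ndaoud (2022), X.~Chen \& Yang (2021), and J.~Chen \& Yang (2026). These thresholds assume a common variance and a known, at most logarithmic, number of clusters. Some studies allow heterogeneous noise. Among them, Qing (2026) assumes a known number of clusters, and Yu et al.\ (2022) use estimated variances for a fixed number of groups when $\log N=o(T)$. Other studies estimate the number of clusters by thresholding test statistics (Vogt \& Schmid, 2017; Vogt \& Linton, 2020) and provide sufficient conditions for long series. Closest to the present study is the minimax theory of feature matching under heteroscedastic noise (Collier \& Dalalyan, 2016; Galstyan et al., 2022). There, each group has at most two members, and the separation is determined up to constants. Galstyan et al.\ mention exact constants as an open question for their setting. To the best of our knowledge, no sharp threshold is available for an arbitrary partition with curve-specific unknown variances.

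Our goal is to find this threshold and to attain it with penalization pursuit. This study advances from the literature in three ways. First, the guarantee is nonasymptotic and covers all pairs of curves simultaneously. It needs no condition on the growth of $N$, $K$ and $T$, on the cluster sizes, or on the variance ratios. Second, a matching lower bound shows that the required separation is that of a one-sample $F$ test with error probabilities $1/N$, even though there are of order $N^2$ pairs to be decided. Third, the estimation error is reduced from order $\sqrt{K/T}$ to order $\sqrt{K/(n_cT)}$ in a cluster of size $n_c$.

\section{The curve clustering model}

We adopt the model of Jadhav et al.\ (2018) and, as in their proofs, take the basis expansion to be exact:
\begin{equation}\label{model}
Y_i=B\beta_i+\sigma_i\epsilon_i,\qquad \epsilon_i\overset{\rm iid}{\sim}N(0,I_T),\qquad i=1,\ldots,N.
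\end{equation}
Here $B$ is a known $T\times K$ matrix of rank $K$, and $\beta_i\in\mathbb R^K$ and $\sigma_i>0$ are unknown. Write $\nu=T-K$. Centered curves are covered by passing to the $T-1$ coordinates orthogonal to the constant vector. The true partition $\mathcal C$ places $i$ and $j$ together if and only if $\beta_i=\beta_j$.

For $\Delta>0$, let $\Theta(\Delta)$ be the set of all parameters such that
\begin{equation}\label{sep}
\|B(\beta_i-\beta_j)\|\ge \Delta(\sigma_i+\sigma_j)\quad\text{whenever }\beta_i\ne\beta_j .
\end{equation}
Thus two precisely measured curves may be close to each other, however noisy the remaining curves are.

Let $Z_x$ denote a chi-square variable with $K$ degrees of freedom and noncentrality $x$, so that $EZ_x=K+x$. Let $V\sim\chi^2_\nu/\nu$ be independent of it. For $0<p\le0.1$, define $h=h(p)$ and $D=D(p)$ by
\begin{equation}\label{hD}
P\{Z_0>(K+h)V\}=p,\qquad P\{Z_D\le (K+h)V\}=p.
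\end{equation}
That is, $1+h/K$ is the upper $p$-quantile of $F_{K,\nu}$, and $D$ is the noncentrality giving power $1-p$. We will use the standard bounds $P(\chi^2_k\le k)\ge 0.5$ and $P(\chi^2_k\ge k)\ge0.3$ for $k\ge0$, where $\chi_0^2=0$. They imply $h>0$.

\section{Methods}

\subsection{A screened penalization pursuit approach}

Denote by $\tilde\beta_i$ the OLS estimate for curve $i$, and set
\[
\hat\sigma_i^2=\|Y_i-B\tilde\beta_i\|^2/\nu,\qquad S_{ij}=\|B(\tilde\beta_i-\tilde\beta_j)\|^2 .
\]
Fix $p,\eta\in(0,0.1]$, and write $g=1+\eta$. Call curves $i$ and $j$ {\it compatible} if
\begin{equation}\label{weak}
S_{ij}\le (K+gh)(\hat\sigma_i^2+\hat\sigma_j^2),
\end{equation}
and {\it strongly compatible} if, in addition,
\begin{equation}\label{strong}
S_{ij}\le 2g(K+h)\min(\hat\sigma_i^2,\hat\sigma_j^2).
\end{equation}
A graph $\mathcal E$ on the curves is built in two stages.
\begin{enumerate}
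\item Join all strongly compatible pairs. In each resulting connected component, call the curve with the smallest index the {\it leader}.
\item Join all compatible pairs of leaders.
\end{enumerate}
The estimate is
\begin{equation}\label{obj}
\{\hat\beta_i\}=\operatorname{argmin}\Big\{\sum_{i=1}^N\frac12\|Y_i-B\beta_i\|^2+\lambda\sum_{i<j}w_{ij}\|\beta_i-\beta_j\|\Big\},\qquad
w_{ij}=\frac{I\{(i,j)\in\mathcal E\}}{\|\tilde\beta_i-\tilde\beta_j\|}.
\end{equation}
The estimated partition $\hat{\mathcal C}$ places $i$ and $j$ together if and only if $\hat\beta_i=\hat\beta_j$.

\medskip\noindent{\bf Rationale}
The indicator in $w_{ij}$ is the only change from Jadhav et al.\ (2018). Some change is necessary, since the unscreened weights can fail at every separation (Proposition 1). The screening does the statistical work, and the penalty then fuses the components of $\mathcal E$.

Inequality (\ref{weak}) is a test in the style of Welch (1947). At the threshold, its error probabilities are only about $1/N$, so it cannot simply be applied to all pairs. The first stage merges curves that share a cluster and have similar variances, and it joins any given pair from different clusters with probability at most $p^2$. The remaining leaders differ either in cluster or in noise level. Euclidean geometry then limits the number of pairs of leaders that are hard to tell apart, in any dimension.

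\subsection{Computation}

After the OLS fits, constructing $\mathcal E$ takes $O(NK^2+N^2K)$ operations. Let
\[
G=B'B,\qquad R=\max_{i,j}\|\tilde\beta_i-\tilde\beta_j\|,\qquad \lambda_0=N\|G\|R^2,
\]
where $\|G\|$ is the spectral norm. For every $\lambda\ge\lambda_0$, the solution $\hat\beta_i$ equals the average $\bar\beta_i$ of the OLS estimates over the component of $\mathcal E$ containing $i$.

This type of fact is well known (Chi \& Lange, 2015), and we verify it for completeness. The objective is strictly convex. It therefore suffices to find vectors $f_{ij}=-f_{ji}$ with $\|f_{ij}\|\le\lambda w_{ij}$ and $\sum_jf_{ij}=G(\tilde\beta_i-\bar\beta_i)$. Take a spanning tree of each component. For a tree edge $(i,j)$, let $f_{ij}$ be the sum of $G(\tilde\beta_l-\bar\beta_l)$ over the vertices $l$ on the side of $i$. Set $f_{ij}=0$ for all other pairs. The equations hold, and on tree edges $\|f_{ij}\|\le N\|G\|R\le\lambda/R\le\lambda w_{ij}$.

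\medskip\noindent\underline{Tuning parameter selection}
Any $\lambda\ge\lambda_0$ can be used. When $N$ and $\nu$ diverge, the choice $p=1/\{N\min(\nu,\log N)\}$ with a small fixed $\eta$ attains the threshold up to the factor $(1+\eta)^6$. Knowledge of $\Delta$, the variances, or the number of clusters is not required.

\section{Analysis of the separation threshold}

The main result consists of two bounds, proved as Theorems 2 and 3 in the appendices. For all $N\ge2$, $T>K\ge1$, and $p,\eta\in(0,0.1]$,
\begin{align}
\Delta^2\ge(1+\eta)^6D(p)&\ \Longrightarrow\ \sup_{\Theta(\Delta)}P(\hat{\mathcal C}\ne\mathcal C)\le C_\eta Np,\label{up}\\
\Delta^2<D(p)&\ \Longrightarrow\ \inf_{\check{\mathcal C}}\sup_{\Theta(\Delta)}P(\check{\mathcal C}\ne\mathcal C)\ge1-(1-p/2)^{\lfloor N/2\rfloor}.\label{low}
\end{align}
Here $C_\eta$ depends only on $\eta$, and the infimum is over all clustering methods. When $N,\nu\to\infty$, the minimax error drops from one to zero at $\Delta^2=\{1+o(1)\}D(1/N)$ (Corollary 1). Proposition 2 gives a formula for $D$ that covers all such sequences, including those with $K$, $\nu$ and $\log N$ of the same order. Closed forms are collected in Table 1.

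\begin{table}[h]
\centering
\caption{$D(p)$ as $L=\log(1/p)\to\infty$. The threshold is obtained at $L=\log N$.}
\medskip
\begin{tabular}{ll}
\hline
Regime & $D(p)$\\
\hline
$K\ll L\ll\nu$ & $\sim 8L$\\
$L\ll\min(K,\nu)$ & $\sim4\sqrt{KTL/\nu}$\\
$1\ll\nu\ll L$ & $\sim 2(T/\nu)(T/K)^{K/\nu}Le^{2L/\nu}$\\
$\nu$ bounded & $\asymp KLe^{2L/\nu}$\\
\hline
\end{tabular}
\end{table}

Consider first the setting of Jadhav et al.\ (2018), in which $N$ and the variances are fixed, $K\to\infty$, $K/T\to0$, and $B'B/T$ is close to the identity. Their assumptions (A2) and (A3) require the within-cluster weights to dominate the between-cluster weights. For their weights, this forces $\Delta^2\gg K$. By the second row of Table 1, with $p\to0$ slowly, $\Delta^2\gg\sqrt K$ is enough for (\ref{obj}).

Next, testing all pairs with a Bonferroni correction gives a guarantee at about $D(N^{-2})$. This exceeds the threshold by a factor of $2$ in the first row, $\sqrt2$ in the second, and order $N^{2/\nu}$ in the last two.

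Finally, the last two rows describe short series. Once $\nu\ll\log N$, estimating the variances is the dominant difficulty, and for fixed $T$ a polynomial separation is unavoidable. When $T=K$, no separation is enough (Theorem 3(b)).

\section{Discussion}

In this study, the consistency theorem for penalization pursuit has been replaced by a finite-sample guarantee and a matching lower bound. The optimality is in the minimax sense over $\Theta(\Delta)$, where the least favorable configurations have many small clusters and very unequal variances. On subclasses, such as a few large clusters with a common variance, a smaller separation can suffice, and the mixture results cited in Section 1 remain the relevant ones. The constant $C_\eta$ has not been optimized, and numerical performance has not been examined. Extensions to non-Gaussian or serially dependent errors, and to curves outside the span of the basis, are left to future research.

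\section*{Appendix I: Statistical properties}

The following conditions are assumed in this appendix.
\begin{itemize}
\item[(A1)] Model (\ref{model}) holds with $N\ge2$ and $T>K\ge1$.
\item[(A2)] Condition (\ref{sep}) holds with $\Delta^2\ge g^6D(p)$, where $g=1+\eta$ and $p,\eta\in(0,0.1]$.
\item[(A3)] The weights are those in (\ref{obj}), and $\lambda\ge\lambda_0$.
\end{itemize}
Write $L=\log(1/p)$ and $\theta_i=G^{1/2}\beta_i$. Then
\[
G^{1/2}\tilde\beta_i=\theta_i+\sigma_i\xi_i,\qquad \hat\sigma_i^2=\sigma_i^2V_i,
\]
where all the $\xi_i\sim N(0,I_K)$ and $V_i\sim\chi^2_\nu/\nu$ are independent. In particular, $S_{ij}/(\sigma_i^2+\sigma_j^2)$ has the law of $Z_{x_{ij}}$, where $x_{ij}=\|\theta_i-\theta_j\|^2/(\sigma_i^2+\sigma_j^2)$.

For $u\ge0$, the chi-square moment generating functions give
\begin{equation}\label{mgf}
\log E\exp\Big[-\frac u2\{Z_x-(K+h)V\}\Big]=\psi_h(u)-\frac{ux}{2(1+u)}.
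\end{equation}
Here, with $z=u(K+h)/\nu$,
\begin{align*}
\psi_h(u)&=-\frac K2\log(1+u)-\frac\nu2\log(1-z)\\
&=\frac{uh}2+\frac K2\{u-\log(1+u)\}+\frac\nu2\{-z-\log(1-z)\},
\end{align*}
and $\psi_h(u)=\infty$ if $z\ge1$. Each term in the last line is convex and increasing in $u$ and vanishes at $u=0$. Hence $\psi_h(u)/u$ is nondecreasing and at least $h/2$. A termwise comparison also gives
\begin{equation}\label{scale}
\psi_{gh}(u/g)\le\psi_h(u).
\end{equation}

The first lemma shows that the Chernoff bound for the second probability in (\ref{hD}) is nearly exact. For related comparisons between tails and Cram\'er transforms of log-concave laws, we refer to Brazitikos \& Chasapis (2025).

\begin{lemma}
There is $p_0>0$, depending only on $\eta$, such that for $p\le p_0$ we have $h\ge1$, and some $u\in(0,1]$ satisfies
\begin{equation}\label{tilt}
\frac{uD}{2(1+u)}\ge \frac Lg+\psi_h(u).
\end{equation}
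\end{lemma}

\pf Below, $o(1)$ refers to $p\to0$ and is uniform in $K$ and $\nu$. Put $\ell=L/g$ and $\vartheta=1-1/L$. Splitting off one coordinate of $Z_0$ gives
\[
p\ge P(V\le1)P(\chi^2_{K-1}\ge K-1)P(\chi^2_1>h+1)\ge0.15\,P(\chi_1^2>h+1).
\]
Thus $h\ge\{2-o(1)\}L$, and so $h\ge\max(1,2\ell)$ for small $p$.

Suppose that $\nu=1$. By Markov's inequality, $P\{Z_D\le(D+K)/\vartheta\}\ge1/L$. Therefore
\[
p\ge L^{-1}P\Big\{\chi_1^2\ge\frac{D+K}{\vartheta(K+h)}\Big\},
\]
which implies $D/(K+h)\ge\{2-o(1)\}L$. Take $u=\vartheta/(K+h)=o(1)$. Then $\psi_h(u)\le\frac12\log L$, and (\ref{tilt}) holds for small $p$.

Suppose now that $\nu\ge2$. Let $W=\|\xi+d\|^2-(K+h)V$, with $\xi\sim N(0,I_K)$ and $\|d\|^2=D$, and let $F$ be its distribution function. The pair $(\xi,V)$ has a log-concave density, and $\{(\xi,V,y):W\le y\}$ is convex. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), so $F$ is log-concave. It is also positive and continuous, with $F(0)=p$ and $F(\infty)=1$. A supporting line of $\log F$ at zero gives $c>0$ with $F(y)\le pe^{cy}$ for all $y$. Since $F(W)$ is uniform on $(0,1)$,
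\[
Ee^{-\vartheta cW}\le p^\vartheta E\{F(W)^{-\vartheta}\}=\frac{p^\vartheta}{1-\vartheta}=eLp\le e^{-\ell}
\]
for small $p$. By (\ref{mgf}), inequality (\ref{tilt}) holds with $u=2\vartheta c$.

If this $u$ exceeds one, put $y=\psi_h(u)/u$, so that $y\ge\psi_h(1)\ge h/2\ge\ell$. Then
\[
\frac D4\ge\frac{1+u}{2u}\ell+\frac{1+u}2y=\ell+y+\frac{u-1}2\Big(y-\frac\ell u\Big)\ge\ell+\psi_h(1).
\]
So (\ref{tilt}) also holds with $u=1$. \qed

\begin{lemma}
Let $p\le p_0$ and $D_1=g^2D$. Let $\bar V$ be a fixed convex combination of two independent copies of $V$, independent of $Z_x$.
\begin{itemize}
\item[(a)] If $\gamma\ge1$, $y\ge0$, and $x\ge\gamma D_1+2y$, then $P\{Z_x\le(K+gh)\bar V+y\}\le p^\gamma$.
\item[(b)] If $0<a\le1$ and $x\ge(1+a)D_1$, then $P\{Z_x\le a(K+h)V\}\le p^2$.
\item[(c)] If $\Delta^2\ge D_1$, then each of the following is at most $p^2$:
\[
e^{-\Delta^2/2},\qquad P(\ip{\xi_1}{\xi_2}>2\Delta^2),\qquad P\{Z_0-(K+gh)V<-2\Delta^2\}.
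\]
\end{itemize}
\end{lemma}

\pf Take $u$ from Lemma 1, and put $v=u/g$ and $\psi=\psi_{gh}(v)\ge0$. By (\ref{scale}) and (\ref{tilt}),
\begin{equation}\label{tilt2}
\frac{uD_1}{2(1+u)}\ge\frac{vD_1}{2(1+v)}\ge\frac{guD}{2(1+u)}\ge L+\psi_h(u)\ge L+\psi .
\end{equation}

(a) By convexity, the moment generating function of $\bar V$ is at most that of $V$. Since $v\le1$, the logarithm of the probability is at most
\[
\psi+\frac{vy}2-\frac{vx}{2(1+v)}\le\psi-\gamma(L+\psi)\le-\gamma L .
\]

(b) Apply Markov's inequality to $\exp\{-uZ_x/(2a)+u(K+h)V/2\}$. As $\log(1+u/a)\ge\log(1+u)$, the logarithm of the probability is at most $\psi_h(u)-ux/\{2(a+u)\}$. From $(1-a)(1-u)\ge0$ we get $(1+a)/(a+u)\ge2/(1+u)$. By (\ref{tilt2}), the bound is at most $\psi_h(u)-2\{L+\psi_h(u)\}\le-2L$.

(c) By (\ref{tilt2}), $\Delta^2\ge4L$ and $v\Delta^2\ge2L+2\psi$. The first inequality gives the first claim. The last probability is at most $e^{\psi-v\Delta^2}\le p^2$. For the middle one, $v-\log(1+v)\ge v^2/4$ gives $\psi\ge Kv^2/8$. Hence
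\[
Ee^{v\ip{\xi_1}{\xi_2}/2}=(1-v^2/4)^{-K/2}\le e^{Kv^2/6}\le e^{2\psi},
\]
and the probability is at most $e^{2\psi-v\Delta^2}\le p^2$. \qed

\medskip
Two classical counting tools are needed next. The first is the averaging argument behind the simplex bound of Rankin (1955). Suppose that the points $y_1,\ldots,y_t$ have mutual squared distances at least $4\alpha$, and $z_1,\ldots,z_m$ have mutual squared distances at least $4\alpha'$. Then
\begin{equation}\label{rankin}
\frac1{tm}\sum_{i,j}\|y_i-z_j\|^2\ge2\alpha(1-1/t)+2\alpha'(1-1/m).
\end{equation}
Indeed, the left side equals $\|\bar y-\bar z\|^2+(2t^2)^{-1}\sum_{i,i'}\|y_i-y_{i'}\|^2+(2m^2)^{-1}\sum_{j,j'}\|z_j-z_{j'}\|^2$.

The second is the theorem of K\H{o}v\'ari et al.\ (1954). If a bipartite graph has parts $\mathcal P$ and $\mathcal Q$, and no $m$ vertices of $\mathcal Q$ have $t$ common neighbors, then its number of edges is at most
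\begin{equation}\label{kst}
(t-1)^{1/m}|\mathcal Q||\mathcal P|^{1-1/m}+(m-1)|\mathcal P|.
\end{equation}

\begin{lemma}
With probability at least $1-C_\eta Np$, the connected components of $\mathcal E$ are the true clusters.
\end{lemma}

\pf The constant $C_\eta$ depends only on $\eta$ and may change from line to line. We may assume that $p\le p_0$ and $2Np\le1$, as otherwise the claim is trivial for large $C_\eta$. Since $\Theta(\Delta)$ shrinks as $\Delta$ grows, we may also take $\Delta^2=g^6D=g^4D_1$. Set
\[
\rho=\eta/24,\qquad t=\lceil g/\eta\rceil,\qquad k=\lceil 2\log_g(1/\rho)\rceil .
\]
Then $1-1/t\ge1/g$, $g^{-k}\le\rho^2$, and $(1+\rho)^2\le g$.

Call $b_i=\lfloor\log_g\sigma_i^2\rfloor$ the {\it level} of curve $i$. A {\it cell} consists of all curves with a given cluster and level, and its {\it head} is the member with the smallest index. Cells and heads are nonrandom. Consider the following events.
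\begin{itemize}
\item[(E1)] Every curve other than a head is strongly compatible with the head of its cell.
\item[(E2)] No two curves from different clusters are strongly compatible.
\item[(E3)] Any two heads from the same cluster are compatible.
\item[(E4)] No two heads from different clusters are compatible.
\end{itemize}
Under (E1) and (E2), each first-stage component is a union of cells from one cluster, so its leader is a head. Under (E3) and (E4), two leaders are then joined exactly when they share a cluster. It remains to show that each event fails with probability at most $C_\eta Np$.

\medskip\noindent\underline{Step 1: (E1).}
For $i$ and $j$ in the same cluster, (\ref{hD}) shows that
\begin{equation}\label{same}
S_{ij}\le(\sigma_i^2+\sigma_j^2)(K+h)\min(V_i,V_j)
\end{equation}
except with probability $2p$. This implies (\ref{weak}). Within a cell, $\sigma_i^2+\sigma_j^2\le2g\min(\sigma_i^2,\sigma_j^2)$, so it also implies (\ref{strong}). Thus (E1) fails with probability at most $2Np$.

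\medskip\noindent\underline{Step 2: (E2).}
Let $i$ and $j$ be in different clusters, with $\sigma_j\le\sigma_i$. Put $a=2g\sigma_j^2/(\sigma_i^2+\sigma_j^2)$. By (\ref{sep}),
\[
x_{ij}\ge\Delta^2\Big(1+\frac{2\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}\Big)\ge\Delta^2(1+a/g)\ge(1+a)D_1 .
\]
If $a\ge1$, then (\ref{weak}) has probability at most $p^2$ by Lemma 2(a). If $a<1$, then (\ref{strong}) implies $Z_{x_{ij}}\le a(K+h)V_j$, which has probability at most $p^2$ by Lemma 2(b). Thus (E2) fails with probability at most $N^2p^2\le Np$.

\medskip\noindent\underline{Step 3: (E3).}
A cluster has at most one head per level. So at most $kN$ pairs of heads share a cluster and have levels differing by at most $k$. By (\ref{same}), these pairs contribute at most $2kNp$.

For the other pairs, we work on the event $\Omega=\{\|\xi_j\|^2\le(K+h)V_j\text{ for all }j\}$, whose complement has probability at most $Np$. Fix a head $i$. Let $j$ range over the heads in its cluster with $b_j<b_i-k$, and put $s_j=\sigma_j/\sigma_i$. Then
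\[
s^2:=\sum_js_j^2\le\sum_{m\ge k}g^{-m}\le g\rho^2/\eta\le\eta/2 .
\]
Curves $i$ and $j$ are incompatible when $\|\xi_i-s_j\xi_j\|^2>(K+gh)(V_i+s_j^2V_j)$. On $\Omega$, this implies
\[
|2s_j\ip{\xi_i}{\xi_j}|>\tau:=(K+gh)V_i-\|\xi_i\|^2>0 .
\]
L\'evy's inequality states that $P(\max_j|U_j|>\tau)\le2P(|\sum_jU_j|>\tau)$ for independent symmetric $U_j$ and $\tau>0$ (Ledoux \& Talagrand, 1991, Proposition 2.3). Apply it conditionally on $(\xi_i,V_i)$. The probability that $\Omega$ holds and some $j$ is incompatible with $i$ is then at most $4P(2s\ip{\xi_i}\zeta>\tau)$, where $\zeta\sim N(0,I_K)$ is independent of the data.

Given $(\xi_i,V_i,\ip{\xi_i}\zeta)$, the component of $\zeta$ orthogonal to $\xi_i$ has squared norm at least $K-1$ with probability at least $0.3$. When this happens and $2s\ip{\xi_i}\zeta>\tau$, we have $\|\xi_i+s\zeta\|^2>(K+gh)V_i+s^2(K-1)$. Therefore
\begin{equation}\label{levy}
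4P(2s\ip{\xi_i}\zeta>\tau)\le14\,P\{Z_0+s^2(Z_0-K+1)>(K+gh)V\}.
\end{equation}
If $Z_0\le(K+h)\min(V,1)$, then $Z_0-K+1\le(h+1)\min(V,1)\le2hV$. As $2s^2\le\eta$, the event on the right of (\ref{levy}) cannot then occur. Moreover, $P(Z_0>K+h)\le p/P(V\le1)\le2p$. So that event has probability at most $3p$. Summing over $i$ shows that (E3) fails with probability at most $(2k+43)Np$.

\medskip\noindent\underline{Step 4: (E4) for levels differing by at most $k$.}
Fix levels $b'\le b$, and put $s^2=g^{b'-b}\le1$. Let $\mathcal P$ and $\mathcal Q$ be the sets of heads at levels $b$ and $b'$, regarded as two copies if $b=b'$. Put $n=|\mathcal P|+|\mathcal Q|\le2N$ and
\[
r_{ij}=\|\theta_i-\theta_j\|^2/(\Delta^2g^b).
\]
Distinct heads at one level belong to different clusters. By (\ref{sep}), $r_{ij}\ge4$ within $\mathcal P$ and $r_{ij}\ge4s^2$ within $\mathcal Q$. Call $(i,j)\in\mathcal P\times\mathcal Q$ a {\it cross pair} if $\theta_i\ne\theta_j$. Every cross pair has $r_{ij}\ge(1+s)^2$.

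Let $H_0=\emptyset$, and for $1\le m<t$ let $H_m$ be the set of cross pairs with
\[
g\,r_{ij}<2+2s^2(1-1/m).
\]
These sets increase with $m$. By (\ref{rankin}), the average of $r_{ij}$ over any $t$ members of $\mathcal P$ and any $m$ members of $\mathcal Q$ is at least $\{2+2s^2(1-1/m)\}/g$. So these $tm$ pairs cannot all belong to $H_m$. By (\ref{kst}),
\begin{equation}\label{count}
|H_m|\le2t\,n^{2-1/m}.
\end{equation}

Now let $1\le m\le t$, and take a cross pair outside $H_{m-1}$. Put $z=2(1+s^2)-g\,r_{ij}$. Then $z\le(1-s)^2$ and $(m-1)z\le2s^2$. Adding these gives
\[
mz\le(1-s)^2+2s^2\le1+s^2,
\]
that is, $g\,r_{ij}\ge(2-1/m)(1+s^2)$. Since $\sigma_i^2+\sigma_j^2\le g^{b+1}(1+s^2)$, it follows that
\[
x_{ij}\ge(2-1/m)\Delta^2/g^2=g^2(2-1/m)D_1 .
\]
By Lemma 2(a), the pair is compatible with probability at most $p^{2-1/m}$, which matches the exponent in (\ref{count}). For $m=t$, the probability is at most $p^2$, because $g^2(2-1/t)\ge2$.

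Split the cross pairs into the sets $H_m\setminus H_{m-1}$, $1\le m<t$, and the rest. As $np\le1$, the expected number of compatible cross pairs is at most
\[
\sum_{m=1}^{t-1}2t(np)^{2-1/m}+(np)^2\le(2t^2+1)np .
\]
The sum of $n$ over all $(b,b')$ with $0\le b-b'\le k$ is at most $2(k+1)N$. So these pairs contribute at most $C_\eta Np$.

\medskip\noindent\underline{Step 5: (E4) for levels differing by more than $k$.}
Here many precise curves may lie near one noisy curve, and we replace them by points of a net. The counting is in the spirit of the net hierarchies of Har-Peled \& Mendel (2006).

List the distinct centers $\theta_j$ in farthest-point order (Gonzalez, 1985): each new center is as far as possible from the set of earlier ones. Let $\delta(a)$ be the distance from center $a$ to the earlier ones, with $\delta=\infty$ for the first. These numbers are nonincreasing along the list. Thus, for any $r>0$, the centers with $\delta(a)>r$ are more than $r$ apart, and every center is within distance $r$ of one of them.

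Let $\mathcal A$ be the set of pairs $(i,a)$, with $i$ a head and $a\ne\theta_i$ a center, such that
\[
\delta(a)>\rho\Delta\sigma_i,\qquad\|\theta_i-a\|^2<2\Delta^2\sigma_i^2/g^2 .
\]
We claim that $|\mathcal A|\le C_\eta N$. For a given $i$, at most one such $a$ has $\delta(a)>3\Delta\sigma_i$, since any two are within $2\sqrt2\Delta\sigma_i$ of each other. For a given $a$, the heads with $\rho\Delta\sigma_i<\delta(a)\le3\Delta\sigma_i$ occupy at most $2+2\log_g(3/\rho)$ levels. At level $b$, each head paired with $a$ has $\|\theta_i-a\|^2<2\Delta^2g^{b}/g$. By (\ref{rankin}) with $m=1$ and $\alpha=\Delta^2g^b$, there are fewer than $t$ of them. This proves the claim.

For $(i,a)\in\mathcal A$, put
\[
d_0=(\theta_i-a)/\sigma_i,\qquad U_{ia}=\|d_0+\xi_i\|^2-(K+gh)V_i .
\]
We have $\|d_0\|^2\ge\Delta^2\ge D_1+\eta\Delta^2$, because $g^{-4}+\eta\le1$. By Lemma 2(a), except with probability $C_\eta Np$,
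\begin{equation}\label{net}
U_{ia}>\eta\Delta^2/2=12\rho\Delta^2\quad\text{for all }(i,a)\in\mathcal A .
\end{equation}

Now take heads $i$ and $j$ in different clusters with $b_j<b_i-k$, so that $s:=\sigma_j/\sigma_i\le\rho$. Put $d=(\theta_i-\theta_j)/\sigma_i$. If $\|d\|^2\ge2\Delta^2/g^3$, then $x_{ij}\ge2D_1$, and the pair is compatible with probability at most $p^2$.

Otherwise, choose a center $a$ with $\delta(a)>\rho\Delta\sigma_i$ and $\|\theta_j-a\|\le\rho\Delta\sigma_i$. Then $\|d-d_0\|\le\rho\Delta\le\rho\|d\|$. Hence $d_0\ne0$ and $\|d_0\|^2\le g\|d\|^2$, so $(i,a)\in\mathcal A$. The pair is compatible exactly when
\[
W_{ij}:=\|d+\xi_i-s\xi_j\|^2-(K+gh)(V_i+s^2V_j)\le0 .
\]
Expanding the squares gives four terms:
\begin{align*}
W_{ij}-U_{ia}={}&\{\|d\|^2-\|d_0\|^2\}+\{2\ip{d-d_0}{\xi_i}-2s\ip d{\xi_j}\}\\
&+\{-2s\ip{\xi_i}{\xi_j}\}+s^2\{\|\xi_j\|^2-(K+gh)V_j\}.
\end{align*}
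Both $\|d\|$ and $\|d_0\|$ are at most $\sqrt2\Delta$. So the first term is at least $-3\rho\Delta^2$, and the second is centered normal with variance at most $12\rho^2\Delta^2$. By the Gaussian tail bound and Lemma 2(c), except with probability $3p^2$, the last three terms are at least $-4\rho\Delta^2$, $-4\rho\Delta^2$, and $-\rho\Delta^2$, respectively. In that case $W_{ij}\ge U_{ia}-12\rho\Delta^2$, which is positive under (\ref{net}). The pairs in this step therefore contribute at most $C_\eta Np+3N^2p^2\le C_\eta Np$. \qed

\begin{theorem}[Estimation consistency]
Assume (A1)--(A3). With probability at least $1-C_\eta Np$, every $\hat\beta_i$ equals the oracle least squares estimate, that is, the average of the OLS estimates over the true cluster of $i$. If that cluster has size $n_c$ and average variance $\bar\sigma_c^2$, then for $x>0$,
\[
P\Big\{\|B(\hat\beta_i-\beta_i)\|>\frac{\bar\sigma_c}{\sqrt{n_c}}(\sqrt K+\sqrt{2x})\Big\}\le e^{-x}+C_\eta Np .
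\]
In particular, $\|\hat\beta_i-\beta_i\|=O_p\{\sqrt{K/(n_cT)}\}$ if $\eta$ is fixed, $Np\to0$, $\bar\sigma_c$ is bounded, and the eigenvalues of $B'B/T$ are bounded away from zero.
\end{theorem}

\pf The first statement follows from Lemma 3 and Section 3.2. The error of the oracle estimate, multiplied by $G^{1/2}$, is $N(0,\bar\sigma_c^2I_K/n_c)$. The rest follows from $P(\|\xi_1\|>\sqrt K+\sqrt{2x})\le e^{-x}$. \qed

\begin{theorem}[Clustering consistency]
Assume (A1)--(A3). There is a constant $C_\eta$, depending only on $\eta$, such that
\[
P\big(\text{for all }i,j:\ \hat\beta_i=\hat\beta_j\iff\beta_i=\beta_j\big)\ge1-C_\eta Np .
\]
\end{theorem}

\pf The oracle estimates of different clusters are independent and have densities. They are thus almost surely distinct, and Theorem 1 applies. \qed

\section*{Appendix II: Lower bounds for the alternatives}

\begin{theorem}[Optimality]
Let $N\ge2$, and let $\check{\mathcal C}$ be any, possibly randomized, estimate of the partition in model (\ref{model}).
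\begin{itemize}
\item[(a)] If $T>K$, $p\in(0,0.1]$, and $\Delta^2<D(p)$, then $\inf_{\Theta(\Delta)}P(\check{\mathcal C}=\mathcal C)\le(1-p/2)^{\lfloor N/2\rfloor}$.
\item[(b)] If $\check{\mathcal C}$ uses the data only through the OLS estimates, as it must when $T=K$, then $\inf_{\Theta(\Delta)}P(\check{\mathcal C}=\mathcal C)\le2^{-\lfloor N/2\rfloor}$ for every $\Delta$.
\end{itemize}
\end{theorem}

\pf We use an almost invariant prior, as in the Hunt--Stein argument (Lehmann \& Romano, 2005, Chapter 8). Let $D=D(p)$ in (a), and let $D>\Delta^2$ be arbitrary in (b). Choose $\tau\in(0,1]$ with $\Delta(1+\tau)\le\sqrt D$, and let $A>0$. Fix points $a_1,\ldots,a_{\lceil N/2\rceil}\in\mathbb R^K$ with mutual distances at least $4\sqrt De^A$.

Set $\theta_{2l-1}=a_l$ and $\sigma_{2l-1}=\tau$. For each $l\le\lfloor N/2\rfloor$, independently draw $\omega_l$ uniform on $\{0,1\}$, $e_l$ uniform on the unit sphere, and $\log\sigma_{2l}$ uniform on $[0,A]$. Set
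\[
\theta_{2l}=a_l+\omega_l\sqrt D\,\sigma_{2l}e_l .
\]
All these parameters belong to $\Theta(\Delta)$. Recovering the partition requires recovering every $\omega_l$. By independence, the average probability of doing so is at most the product of the Bayes success probabilities for the individual $\omega_l$.

Fix $l$ and drop the subscripts. The statistics $G^{1/2}\tilde\beta-a=\sigma(\xi+\omega\sqrt De)$ and $\hat\sigma^2=\sigma^2V$ of curve $2l$ are sufficient. The direction of the first is uniform and independent of its length, $\hat\sigma$ and $\omega$. So the data reduce to
\[
\big(Z_{\omega D}/V,\ \log\sigma+\tfrac12\log V\big).
\]
Shifting the uniform law on $[0,A]$ by $y$ changes it by at most $|y|/A$ in total variation. Thus, given $\omega$, the law of this pair is within $E|\log V|/(2A)$ of the law of $(Z_{\omega D}/V,\log\sigma)$, in which the second coordinate is independent noise.

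The noncentral $F$ density has a monotone likelihood ratio with respect to the central one (Lehmann \& Romano, 2005, Chapter 7). So the Bayes rule based on $Z_{\omega D}/V$ is a threshold rule. By (\ref{hD}), any threshold makes one of the two error probabilities at least $p$. The Bayes error is therefore at least $p/2-E|\log V|/(2A)$. Letting $A\to\infty$ proves (a).

In (b), the data reduce to $\log\sigma+\frac12\log Z_{\omega D}$. For either value of $\omega$, its law is within $O(1/A)$ of the uniform law on $[0,A]$. So the Bayes error tends to $1/2$. \qed

\begin{proposition}[Unscreened weights]
Let $N\ge4$, and use $w_{ij}=\|\tilde\beta_i-\tilde\beta_j\|^{-1}$ for all pairs in (\ref{obj}). For every $\Delta$, the infimum over $\Theta(\Delta)$ of the probability that some $\lambda>0$ recovers $\mathcal C$ is zero.
\end{proposition}

\pf Let $\beta_1=\beta_2$, $\sigma_3=\sigma_4=\tau$, and $\|\theta_3-\theta_4\|=2\Delta\tau$. All other variances equal one. Place the pair $\{1,2\}$, the pair $\{3,4\}$, and each remaining curve far from one another. For fixed $\tau$, with probability arbitrarily close to one, the edges leaving $\{1,2\}$ then have total weight at most $w_{12}$, and those leaving $\{3,4\}$ have total weight at most $w_{34}$.

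The optimality conditions are $G(\tilde\beta_i-\hat\beta_i)=\lambda\sum_jw_{ij}z_{ij}$, where $z_{ij}=-z_{ji}$ is a subgradient of the norm at $\hat\beta_i-\hat\beta_j$. If $\hat\beta_1=\hat\beta_2$, subtracting the first two equations gives
\[
\lambda\ge\|G(\tilde\beta_1-\tilde\beta_2)\|/(3w_{12}).
\]
If $\hat\beta_3\ne\hat\beta_4$, subtract the next two equations and take the inner product with $z_{34}$. Since $z_{34}'G(\hat\beta_3-\hat\beta_4)\ge0$, this gives
\[
\lambda\le\|G(\tilde\beta_3-\tilde\beta_4)\|/w_{34}=O_p(\tau^2).
\]
The lower bound on $\lambda$ is positive, and its law does not depend on $\tau$. Let $\tau\to0$. \qed

\section*{Appendix III: Evaluation of the threshold}

For $h,L>0$, define
\[
\Phi(h,L)=\inf_{u>0}\frac{2(1+u)}u\{L+\psi_h(u)\},\qquad
J(h)=\frac T2\log\Big(1+\frac hT\Big)-\frac K2\log\Big(1+\frac hK\Big).
\]
We have $J'(h)=\nu h/\{2(K+h)(T+h)\}$. So $J$ increases from $0$ to $\infty$, and $J(h_*)=L$ has a unique positive solution $h_*$.

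\begin{proposition}[Size of the threshold]
Let $L=\log(1/p)\to\infty$, with $K\ge1$ and $\nu\ge1$ varying arbitrarily. Put $\mu=\min(\nu,L)$.
\begin{itemize}
\item[(a)] $D(p)\sim\Phi(h(p),L)$.
\item[(b)] If $\nu\to\infty$, then $D(p')\sim\Phi(h_*,L)$ for any $p'\in[p/\mu,p\mu]$.
\item[(c)] The formulas in Table 1 hold.
\end{itemize}
\end{proposition}

\pf Throughout, $g=1+\eta$ is fixed but arbitrarily close to one.

(a) The Chernoff bound from (\ref{mgf}) gives $D\le\Phi(h,L)$. Lemma 1 gives $gD\ge\Phi(h,L)$ for small $p$.

(b) The function $\Phi$ increases in both arguments, and $\Phi(gh,gL)\le g^2\Phi(h,L)$ by (\ref{scale}). Since $\log(1/p')\sim L$, it suffices to prove $h(p')\sim h_*$.

Let $Q(y)=P\{Z_0>(K+y)V\}$. For $y>0$, the $F$ density can be written as
\[
-Q'(y)=\frac{\kappa\,e^{-J(y)}}{K+y},
\]
where $\kappa\asymp\sqrt{K\nu/T}$ by Stirling's formula. Also, Markov's inequality for $\exp[v\{Z_0-(K+y)V\}/2]$, with $v=\nu y/\{T(K+y)\}$, gives $Q(y)\le e^{-J(y)}$.

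Put $m(y)=yJ'(y)$. It is increasing, and $m(y)/y^2$ is decreasing. If $y\ge T$, then $m(y)\ge\nu/8$. If $y\le T$, then $J(y)\le\nu y^2/\{2T(K+y)\}\le2m(y)$. Hence $m(h_*)\ge\mu/8$, and integration gives
\[
J(gh_*)\ge L+\frac\mu8\log g,\qquad J(h_*/g)\le L-\frac\mu{8g^2}\log g .
\]
As $\mu\to\infty$, the first inequality shows that $Q(gh_*)<p/\mu$ eventually. Integrating the density over $[h_*/g^2,h_*/g]$ gives
\[
Q(h_*/g^2)\ge\frac\eta{g^2}\,\frac{\kappa h_*}{K+h_*}\,e^{-J(h_*/g)} .
\]
The middle factor is bounded away from zero. For $h_*\ge K$, this follows from $K\nu/T\ge1/2$. For $h_*<K$, it follows from $L=J(h_*)\le\nu h_*^2/(4KT)$. So $Q(h_*/g^2)>p\mu$ eventually, and $h_*/g^2\le h(p')\le gh_*$.

(c) {\it First row.} For $y\asymp L$, we have $J(y)=y/2+o(L)$, so $h_*\sim2L$. The bound $\psi_{h_*}(u)\ge uh_*/2$ gives $\Phi\ge2(\sqrt L+\sqrt{h_*/2})^2\sim8L$. Taking $u=1$ gives $\Phi\le4L+2h_*+O(K+L^2/\nu)\sim8L$.

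{\it Second row.} Put $M=KT/\nu$, so that $\sqrt{ML}=o(K)$. For $y=o(K)$, we have $J(y)\sim y^2/(4M)$, so $h_*\sim2\sqrt{ML}$. Let $u_*=2\sqrt{L/M}$. Uniformly for $u\le2u_*$, both $u$ and $u(K+h_*)/\nu$ tend to zero, and
\[
\psi_{h_*}(u)=uh_*/2+\{1+o(1)\}Mu^2/4 .
\]
On this range, the function minimized in $\Phi$ is asymptotic to $h_*+2L/u+Mu/2$. Its minimum, at $u_*$, is asymptotic to $4\sqrt{ML}$. For $u\ge2u_*$, the function is at least $2\psi_{h_*}(u)/u\ge\psi_{h_*}(2u_*)/u_*\sim4\sqrt{ML}$.

{\it Last two rows.} If $\nu=o(L)$ and $(K+h)/\nu\to\infty$, then
\begin{equation}\label{short}
\Phi(h,L)\sim2L(K+h)/\nu .
\end{equation}
The lower bound holds because $\psi_h(u)<\infty$ requires $u<\nu/(K+h)$. For the upper bound, take $u=(1-\nu/L)\nu/(K+h)$, for which $\psi_h(u)\le\frac\nu2\log(L/\nu)=o(L)$.

In the third row, $J(y)\le\frac\nu2\log(1+y/T)$ implies $h_*/T\to\infty$. Moreover,
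\[
2J(y)=\nu\log y-T\log T+K\log K+\{T\log(1+T/y)-K\log(1+K/y)\},
\]
and the term in braces lies in $[0,2\nu T/y]$. Thus $h_*\sim T(T/K)^{K/\nu}e^{2L/\nu}$, and (b) and (\ref{short}) give the formula.

For bounded $\nu$, we have $P(V<y)\asymp\min(y^{\nu/2},1)$ and $EZ_0^{\nu/2}\asymp K^{\nu/2}$. Together with $P(Z_0\ge K)\ge0.3$, these give $p\asymp\{K/(K+h)\}^{\nu/2}$. So $K+h\asymp Ke^{2L/\nu}$, and (a) and (\ref{short}) give the last row. \qed

\begin{corollary}[Sharp threshold]
Let $N\to\infty$, with $K$, $T$ and $\Delta$ depending on $N$.
\begin{itemize}
\item[(a)] Suppose that $\nu\to\infty$, and fix $\varepsilon\in(0,1)$. If $\Delta^2\ge(1+\varepsilon)D(1/N)$, then (\ref{obj}), tuned as in Section 3.2 with $(1+\eta)^6<1+\varepsilon$, recovers $\mathcal C$ with probability tending to one, uniformly over $\Theta(\Delta)$. If $\Delta^2\le(1-\varepsilon)D(1/N)$, the worst-case failure probability of every method tends to one.
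\item[(b)] Suppose that $\nu\ge1$ is bounded. Uniformly consistent recovery is possible if and only if $\Delta^2/(KN^{2/\nu}\log N)\to\infty$, and it is then achieved by (\ref{obj}).
\end{itemize}
\end{corollary}

\pf (a) Let $\mu=\min(\nu,\log N)$. By Proposition 2(b), both $D(1/(N\mu))$ and $D(\mu/N)$ are asymptotic to $D(1/N)$. Apply (\ref{up}) with $p=1/(N\mu)$ and (\ref{low}) with $p=\mu/N$.

(b) We use the last row of Table 1. If the ratio diverges, apply (\ref{up}) with $Np\to0$ sufficiently slowly. If it is bounded along a subsequence, then $\Delta^2<D(\alpha/N)$ eventually along that subsequence, for some fixed $\alpha>0$. By (\ref{low}), the failure probability there is at least $1-e^{-\alpha/4}-o(1)$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Brazitikos, S. \& Chasapis, G. (2025). Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications. Preprint.
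\item Chen, J. \& Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.
\item Chen, X. \& Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. {\it IEEE Trans. Inform. Theory} 67.
\item Chi, E. C. \& Lange, K. (2015). Splitting methods for convex clustering. {\it J. Comput. Graph. Statist.} 24.
\item Collier, O. \& Dalalyan, A. S. (2016). Minimax rates in permutation estimation for feature matching. {\it J. Mach. Learn. Res.} 17.
\item Galstyan, T., Minasyan, A. \& Dalalyan, A. S. (2022). Optimal detection of the feature matching map in presence of noise and outliers. {\it Electron. J. Statist.} 16.
\item Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. {\it Theoret. Comput. Sci.} 38.
\item Har-Peled, S. \& Mendel, M. (2006). Fast construction of nets in low-dimensional metrics and their applications. {\it SIAM J. Comput.} 35.
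\item Jadhav, S., Ma, C., Jiang, Y., Shia, B.-C. \& Ma, S. (2018). Pan-disease clustering analysis of the trend of period prevalence. arXiv:1809.06852.
\item K\H{o}v\'ari, T., S\'os, V. T. \& Tur\'an, P. (1954). On a problem of K. Zarankiewicz. {\it Colloq. Math.} 3.
\item Ledoux, M. \& Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.
\item Lehmann, E. L. \& Romano, J. P. (2005). {\it Testing Statistical Hypotheses}, 3rd ed. Springer.
\item Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. {\it Ann. Statist.} 50.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} 34.
\item Qing, H. (2026). Individual-heterogeneous sub-Gaussian mixture models. arXiv:2604.05337.
\item Rankin, R. A. (1955). The closest packing of spherical caps in $n$ dimensions. {\it Proc. Glasgow Math. Assoc.} 2.
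\item Shen, X. \& Huang, H.-C. (2010). Grouping pursuit through a regularization solution surface. {\it J. Amer. Statist. Assoc.} 105.
\item Sun, D., Toh, K.-C. \& Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. {\it J. Mach. Learn. Res.} 22.
\item Vogt, M. \& Linton, O. (2020). Multiscale clustering of nonparametric regression curves. {\it J. Econometrics} 216.
\item Vogt, M. \& Schmid, M. (2017). Clustering with statistical error control. arXiv:1702.02643.
\item Welch, B. L. (1947). The generalization of ``Student's'' problem when several different population variances are involved. {\it Biometrika} 34.
\item Yu, L., Gu, J. \& Volgushev, S. (2022). Spectral clustering with variance information for group structure estimation in panel data. arXiv:2201.01793.
\end{list}}

\end{document}
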